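\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\stackrel{\mathsf{w}}{\to}}

\title{Optional stopping for reversible Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{X_n, n\geq 0\}$ be a Markov chain that is reversible with respect to $\pi$, and let $h\in L^2(\pi)$ have finite asymptotic variance $\sigma_P^2(h)$. We construct a function $g\geq 0$, with $\pi(g)\leq 145\,(\sigma_P^2(h)+\mathrm{Var}_\pi(h))$, such that the centered partial sums of $h$ obey the inequalities of a martingale with quadratic variation $\sum_i g(X_i)$: a maximal $L^2$ inequality at all stopping times, and a time-uniform sub-Gaussian inequality. Both hold for every initial distribution, with no irreducibility or mixing assumption. For ergodic chains and $\pi$-almost every starting point, we deduce that Wald's second identity holds asymptotically, uniformly over stopping times. In particular, $n$ times the mean squared error of the ergodic average converges to $\sigma_P^2(h)$. If moreover $\sigma^2_P(h)>0$, we obtain fixed-b confidence intervals whose simultaneous coverage, over all run lengths beyond a pilot run, tends to the nominal level as the pilot run grows.
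\end{abstract}

\noindent\textit{Keywords:} confidence sequence; martingale approximation; MCMC; optional stopping; reversible Markov chains; Wald's identity.

\section{Introduction}

A Markov chain Monte Carlo (MCMC) simulation starts at a point chosen by the user, and it often ends at a time chosen by looking at the output (Glynn and Whitt \cite{gw92}, Jones \textit{et al.} \cite{jones06}). Error bounds that allow for these two features are usually derived from a convergence rate, a regeneration structure, or a well-behaved solution of the Poisson equation. The purpose of this work is to show that for reversible chains, a finite asymptotic variance can replace such assumptions.

Let $P$ be a Markov kernel that is reversible with respect to $\pi$, let $h\in L^2(\pi)$, and set $S_n=\sum_{i=1}^n(h(X_i)-\pi(h))$. Kipnis and Varadhan \cite{kv86} proved that if the chain is stationary and ergodic and $\sigma_P^2(h)<\infty$, then $S_n$ is within $o(\sqrt n)$ of a martingale in $L^2$. Building on this, Atchad\'e \cite{atchade16} showed that $0<\sigma_P^2(h)<\infty$ is enough for the validity of fixed-b confidence intervals, when the run length is deterministic and the chain converges in total variation. He left open whether $\sigma_P^2(h)/n$ still describes the mean squared error when the chain is not stationary. Our main result, Theorem~\ref{thm1}, removes the restrictions to stationary starts and to deterministic times together. It says that if $\sigma_P^2(h)<\infty$, there is a function $g\geq0$ with $\pi(g)\leq145(\sigma_P^2(h)+\mathrm{Var}_\pi(h))$ such that, with $A_n=\sum_{i=1}^ng(X_i)$,
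\[
\E\Bigl[\sup_{n\leq\tau}S_n^2\Bigr]\leq \E[A_\tau]
\qquad\text{and}\qquad
\E\Bigl[\sup_{n\geq0}e^{\theta|S_n|-40\theta^2A_n}\Bigr]\leq6
\]
for every initial distribution, every stopping time $\tau$ and every $\theta>0$. Conversely, no integrable $g$ satisfies the first inequality when $\sigma_P^2(h)=\infty$.

We draw two consequences for ergodic chains, both valid from $\pi$-almost every starting point $x$. Theorem~\ref{thm2} shows that $\E_x[S_\tau^2]=\sigma_P^2(h)\E_x[\tau]+o(\E_x[\tau])$, uniformly over stopping times with finite mean. The case $\tau=n$ answers the question of \cite{atchade16}, up to a null set of starting points that cannot be avoided. Theorem~\ref{thm3} gives, when $\sigma_P^2(h)>0$, fixed-b intervals that asymptotically cover $\pi(h)$ at all run lengths beyond a pilot run at once. The function $g$ depends on $P$ and $h$, and we do not know how to estimate it from a run. The intervals of Theorem~\ref{thm3}, on the other hand, use only the output.

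The classical way to bound $S_n$ by its asymptotic variance is to write it in terms of a forward and a backward martingale (Lyons and Zheng \cite{lz88}, Wu \cite{wu99}, Naor \textit{et al.} \cite{npss06}). This gives maximal and crossing inequalities for the stationary chain. However, the backward martingale property is lost when the initial distribution is changed, and it is of no direct use at a forward stopping time. We use a different argument. Lemma~\ref{lemkey} shows that if a stationary path of length $n$ is cut at arbitrary stopping times, the squared increments of a function $u$ over the pieces have an expected sum of order at most $n\,\E[(u(X_1)-u(X_0))^2]$. For deterministic cuts this is the Markov type 2 inequality of Ball \cite{ball92}. We then build $g$ from a family of optimal stopping problems, and the lemma bounds its mean.

To compare with earlier work, Wald's identities are known for Markov chains under uniform ergodicity or conditions on the Poisson equation (Fuh and Lai \cite{fl98}, Fuh and Zhang \cite{fz00}). Mean squared error bounds for nonstationary chains have been obtained by regeneration ({\L}atuszy\'nski, Miasojedow and Niemiro \cite{lmn13}), and exponential inequalities from a spectral gap (Lezaud \cite{lezaud98}, Paulin \cite{paulin15}). Without irreducibility, even the central limit theorem from almost every point, a question raised in \cite{kv86}, is delicate. Derriennic and Lin \cite{dl01} and Cuny and Peligrad \cite{cp12} obtain it under spectral conditions stronger than $\sigma_P^2(h)<\infty$. Here it follows from Theorem~\ref{thm2}, in functional form and with convergence of second moments (Corollary~\ref{corfclt}). We do not address how to verify that $\sigma_P^2(h)<\infty$. For that question and its relation to the central limit theorem, see Deligiannidis and Lee \cite{dl18} and Brown, Rosenthal and Zhou \cite{brz26}.

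The results are stated in Section~\ref{secmain}, which ends with an example. The theorems are proved in Section~\ref{secproofs}, and a classical ergodic lemma is recalled in the Appendix.

\subsection{Notation}

Let $\pi$ be a probability measure on a measurable space $(\X,\mathcal B)$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $L^2_0(\pi)$ is the subspace of functions with mean zero. Functions are defined at every point of $\X$. We write $\pi(f)=\int f\,\dd\pi$, $\bar f=f-\pi(f)$ and $Pf(x)=\int P(x,\dd y)f(y)$. A measurable function is \emph{simple} if it takes finitely many real values.

By a \emph{chain} we mean a process $\{X_n,n\geq0\}$, adapted to a filtration $\{\F_n\}$, such that $X_{n+1}$ has law $P(X_n,\cdot)$ given $\F_n$. Stopping times refer to $\{\F_n\}$, which may be larger than the natural filtration. We write $\E_x$ and $\E_\pi$ when $X_0=x$ and $X_0\sim\pi$, respectively. Finally, $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$, weak convergence is denoted by $\wto$, and $B$ is a standard Brownian motion.

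\section{Monte Carlo error bounds under optional stopping}\label{secmain}

In all that follows, $P$ is a Markov kernel that is reversible with respect to $\pi$, so that $(X_0,X_1)$ and $(X_1,X_0)$ have the same law when $X_0\sim\pi$. For $h\in L^2(\pi)$, let $\mu_h$ be the spectral measure of $\bar h$ for the self-adjoint operator $P$, and set
\begin{equation}\label{sig}
\sigma_P^2(h)=\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\mu_h(\dd\lambda),
\qquad
\vv(h)=\sigma_P^2(h)+\|\bar h\|^2=\int_{[-1,1]}\frac{2}{1-\lambda}\,\mu_h(\dd\lambda).
\end{equation}
We write $S_n=\sum_{i=1}^n\bar h(X_i)$ and $\hat\pi_n(h)=n^{-1}\sum_{i=1}^nh(X_i)$. By the spectral theorem, $n^{-1}\E_\pi[S_n^2]\to\sigma_P^2(h)$ in $[0,\infty]$. From Section~\ref{secwald} on, we also use ergodicity, in the following weak sense.

\begin{itemize}
\item[A1] If $f\in L^2(\pi)$ and $Pf=f$ $\pi$-almost everywhere, then $f$ is $\pi$-almost everywhere constant.
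\end{itemize}

\begin{rem}
Assumption A1 says that the stationary chain is an ergodic process. It is weaker than the convergence in total variation assumed in \cite{atchade16}. For instance, it holds for an infinite family of independent Gaussian autoregressions with a common coefficient in $(0,1)$, although $P^n(x,\cdot)$ is then singular with respect to $\pi$ for all $n$ and $x$.
\end{rem}

\subsection{Martingale-type inequalities}

The following theorem is our main result.

\begin{theo}\label{thm1}
Let $P$ be reversible with respect to $\pi$, and let $h\in L^2(\pi)$ satisfy $\sigma_P^2(h)<\infty$. There is a measurable function $g:\X\to[0,\infty]$ with
\[
\pi(g)\leq145\,\vv(h)
\]
such that, with $A_n=\sum_{i=1}^ng(X_i)$, the following hold for every chain, whatever its initial distribution.
\begin{enumerate}
\item[(1)] For all stopping times $\rho\leq\tau$ with $\rho$ finite,
\begin{equation}\label{maxineq}
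\E\Bigl[\sup_{\rho\leq n\leq\tau}(S_n-S_\rho)^2\Bigr]\leq\E\Bigl[\sum_{\rho<i\leq\tau}g(X_i)\Bigr].
\end{equation}
\item[(2)] For all $\theta>0$,
\begin{equation}\label{expineq}
\E\Bigl[\sup_{n\geq0}\exp\bigl(\theta|S_n|-40\theta^2A_n\bigr)\Bigr]\leq6.
\end{equation}
\end{enumerate}
\end{theo}

\begin{proof}
See Section~\ref{secproof1}.
\end{proof}

We have not optimized the constants. Apart from the numerical factor, the bound on $\pi(g)$ is the best possible. Indeed, (\ref{maxineq}) gives $\E_\pi[S_n^2]\leq n\pi(g)$. Taking $n=1$ and $n\to\infty$, we find that any $g$ satisfying (\ref{maxineq}) has $\pi(g)\geq\max(\|\bar h\|^2,\sigma_P^2(h))\geq\vv(h)/2$.

Inequality (\ref{expineq}) has the form on which the theory of self-normalized processes is built (de la Pe\~na, Klass and Lai \cite{dkl04}, Howard \textit{et al.} \cite{howard21}). The usual arguments, including the normal mixture of Robbins \cite{robbins70}, give the following.

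\begin{coro}\label{cortail}
In the setting of Theorem~\ref{thm1}, for every initial distribution and all $r,a>0$,
\begin{equation}\label{tail}
\PP\bigl(|S_n|\geq r\text{ and }A_n\leq a\text{ for some }n\bigr)\leq6\exp\Bigl(-\frac{r^2}{160a}\Bigr).
\end{equation}
Moreover, for $a>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
|\hat\pi_n(h)-\pi(h)|\leq\frac1n\sqrt{160(a+A_n)\log\Bigl(\frac6\alpha\sqrt{1+A_n/a}\Bigr)}\qquad\text{for all }n\geq1.
\]
\end{coro}

\begin{proof}
For (\ref{tail}), apply Markov's inequality to (\ref{expineq}) with $\theta=r/(80a)$. Next, the integral of $\exp(\theta S_n-40\theta^2A_n)$ against the law $\mathbf N(0,1/(80a))$ for $\theta$ equals
\[
(1+A_n/a)^{-1/2}\exp\Bigl(\frac{S_n^2}{160(a+A_n)}\Bigr).
\]
By (\ref{expineq}), the supremum of this quantity over $n$ has mean at most $6$. It therefore exceeds $6/\alpha$ with probability at most $\alpha$.
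\end{proof}

\begin{rem}
One cannot take for $g$ a universal multiple of $\bar h^2$ plus the conditional variance of the approximating martingale. Consider the walk on $\{0,\ldots,N\}$ that steps up with probability $2/3$ and down with probability $1/3$, steps out of the set being suppressed. Let $u(x)=x$ and $h=u-Pu$. Then $\vv(h)\leq1$, and $h$ and the martingale differences $u(X_i)-Pu(X_{i-1})$ are bounded by $2$. Yet from $X_0=0$ we have $|S_n|\geq n/3$ for $n<N$, so that $\max g\geq(N-1)/9$. The content of the theorem is that such transient effects can always be paid for on states of small stationary probability.
\end{rem}

\begin{rem}
The theorem fails without reversibility. Let $P$ be the rotation $x\mapsto x+1$ on $\mathbb Z/2N\mathbb Z$, and let $h$ equal $1$ on $\{1,\ldots,N\}$ and $-1$ elsewhere. Then $n^{-1}\E_\pi[S_n^2]\to0$ and $\|h\|=1$. But $\E_\pi[S_N^2]$ is of order $N^2$, so (\ref{maxineq}) forces $\pi(g)$ to be at least of order $N$.
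\end{rem}

\begin{rem}
Theorem~\ref{thm1} holds with the same constants for $h=(h_1,\ldots,h_d)$ with values in Euclidean space, if $\vv(h)$ is read as $\sum_j\vv(h_j)$. For part (1), add the functions $g$ of the coordinates. The derivation of part (2) in Section~\ref{secexp} uses only the triangle inequality for $|\cdot|$.
\end{rem}

\subsection{Mean squared error from a fixed starting point}\label{secwald}

Let $M_n=\sum_{i=1}^nG(X_{i-1},X_i)$ be the Kipnis--Varadhan martingale of $h$, whose construction is recalled in Section~\ref{secproof2}. The next result shows that $M_n$ approximates $S_n$ from almost every starting point, uniformly over stopping times.

\begin{theo}\label{thm2}
Let $P$ be reversible and satisfy \textup{A1}, and let $h\in L^2(\pi)$ satisfy $\sigma_P^2(h)<\infty$. For $\pi$-almost every $x$ and every $\varepsilon>0$, there is a finite constant $c$, depending on $P,h,x$ and $\varepsilon$, such that the following hold for every stopping time $\tau$ with $\E_x[\tau]<\infty$.
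\begin{enumerate}
\item[(1)] $\E_x[\max_{n\leq\tau}(S_n-M_n)^2]\leq\varepsilon\E_x[\tau]+c$, and $(\E_x[S_\tau])^2\leq\varepsilon\E_x[\tau]+c$.
\item[(2)] $\bigl|\E_x[S_\tau^2]-\sigma_P^2(h)\E_x[\tau]\bigr|\leq\varepsilon\E_x[\tau]+c$.
\item[(3)] If $0=\tau_0\leq\tau_1\leq\cdots$ are stopping times increasing to $\tau$, and $J$ is the number of indices $j$ with $\tau_j>\tau_{j-1}$, then
\[
\Bigl|\E_x\Bigl[\sum_{j\geq1}(S_{\tau_j}-S_{\tau_{j-1}})^2\Bigr]-\sigma_P^2(h)\E_x[\tau]\Bigr|\leq\varepsilon\E_x[\tau]+c\,(1+\E_x[J]).
\]
\end{enumerate}
\end{theo}

\begin{proof}
See Section~\ref{secproof2}.
\end{proof}

Part (3) says that squared batch sums, centered at $\pi(h)$, have the correct mean to first order for any nonanticipating choice of the batch boundaries, as long as the batches are long on average. For deterministic run lengths we get the following. Let $B_n\in C[0,1]$ be the piecewise linear function with $B_n(k/n)=S_k/\sqrt n$.

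\begin{coro}\label{corfclt}
Under the assumptions of Theorem~\ref{thm2}, for $\pi$-almost every $x$,
\begin{equation}\label{mse}
\lim_{n\to\infty}n\,\E_x\bigl[(\hat\pi_n(h)-\pi(h))^2\bigr]=\sigma_P^2(h).
\end{equation}
Moreover, under $\PP_x$, $B_n\wto\sigma_P(h)B$ in $C[0,1]$, and $\{\sup_tB_n(t)^2,n\geq1\}$ is uniformly integrable.
\end{coro}

\begin{proof}
The limit (\ref{mse}) is Theorem~\ref{thm2}(2) with $\tau=n$. By Theorem~\ref{thm2}(1), it is enough to prove the other two claims with $M_k$ in place of $S_k$. Set $\gamma_b(x)=\int P(x,\dd y)G(x,y)^2\one_{\{|G(x,y)|\geq b\}}$, so that $\pi(\gamma_0)=\sigma_P^2(h)$ and $\pi(\gamma_b)\to0$ as $b\to\infty$. By Birkhoff's theorem, for almost every $x$ and all integers $b\geq0$, $n^{-1}\sum_{i<n}\gamma_b(X_i)\to\pi(\gamma_b)$ $\PP_x$-almost surely. Thus the conditional variances converge and the conditional Lindeberg condition holds. The martingale functional central limit theorem (Helland \cite{helland82}) gives the weak convergence.

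By Lemma~\ref{lemwald}, $n^{-1}\E_x[M_n^2]\to\sigma_P^2(h)$ for almost every $x$. Together with the weak convergence, this makes $M_n^2/n$ uniformly integrable. Doob's $L^2$ inequality for the submartingale $(|M_k|-b\sqrt n)_+$ transfers the property to $\max_{k\leq n}M_k^2/n$.
\end{proof}

\begin{rem}
The exceptional set in (\ref{mse}) cannot be removed, even if $P^n(x,\cdot)\to\pi$ in total variation for every $x$. Let $x_0$ be a point with $\pi(\{x_0\})=0$. Set $P(x,\cdot)=\pi$ for $x\neq x_0$, and let $P(x_0,\cdot)$ be absolutely continuous with respect to $\pi$, with $Ph^2(x_0)=\infty$. Then $P^2(x,\cdot)=\pi$ for all $x$, but $\E_{x_0}[S_n^2]=\infty$ for all $n\geq1$.
\end{rem}

\subsection{Sequential confidence intervals for $\pi(h)$}

Let $\sigma_m^2$ be the lag-window estimator with the Bartlett window and bandwidth $m$, computed from the first $m$ iterations. This is the fixed-b estimator recommended in \cite{atchade16}. As noted by Kiefer and Vogelsang \cite{kv02}, it equals
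\begin{equation}\label{bartlett}
\sigma_m^2=\frac{2}{m^2}\sum_{k=1}^m\Bigl(S_k-\frac kmS_m\Bigr)^2,
\end{equation}
an expression from which $\pi(h)$ cancels. Define
\[
\mathbf T_\star=\Bigl(2\int_0^1(B(s)-sB(1))^2\,\dd s\Bigr)^{-1/2}\sup_{t\geq1}\frac{|B(t)|}{\sqrt{t\log(et)}}.
\]
The two factors are independent, positive and finite, and the first has a continuous law. Hence $\mathbf T_\star$ has a continuous law.

\begin{theo}\label{thm3}
Let $P$ be reversible and satisfy \textup{A1}, and let $h\in L^2(\pi)$ satisfy $0<\sigma_P^2(h)<\infty$. For $\pi$-almost every $x$, under $\PP_x$,
\[
\sup_{n\geq m}\frac{|S_n|}{\sigma_m\sqrt{n\log(en/m)}}\wto\mathbf T_\star\qquad\text{as }m\to\infty.
\]
\end{theo}

\begin{proof}
See Section~\ref{secproof3}.
\end{proof}

Let $t_{1-\alpha}$ be a $(1-\alpha)$-quantile of $\mathbf T_\star$. By the theorem, the probability that all the intervals
\[
\hat\pi_n(h)\pm t_{1-\alpha}\,\sigma_m\sqrt{\frac{\log(en/m)}{n}},\qquad n\geq m,
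\]
contain $\pi(h)$ tends to $1-\alpha$ as $m\to\infty$. The user may therefore end the run at any time after $m$, by any rule, and retain asymptotic coverage at least $1-\alpha$. Boundary-crossing limits of this kind go back to Robbins and Siegmund \cite{rs70} for independent observations. See Ge and Liu \cite{gl26} for recent work on asymptotic confidence sequences under dependence.

\subsection{Example: random walk among ergodic conductances}

Since no irreducibility is needed, the results also apply to a classical model outside MCMC. Give the nearest-neighbor edges of $\mathbb Z^d$ positive conductances $\omega$ whose law is stationary and ergodic under translations, with finite mean. Let $Z_n$ be the walk from $0$ that crosses an adjacent edge with probability proportional to its conductance. The environment $X_n$ seen from $Z_n$ is a reversible chain that satisfies A1. Its invariant law is equivalent to the law of $\omega$, and the coordinates of the drift $h(\omega)=\E_\omega[Z_1]$ have mean zero and finite asymptotic variance (De Masi \textit{et al.} \cite{dfgw89}).

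Now $N_n=Z_n-\sum_{i<n}h(X_i)$ is a martingale, and $Z_n-(N_n+M_n)$ differs from $S_n-M_n$ by a bounded quantity. The conditional second moment of an increment of $N_n+M_n$ is an integrable function of the environment. Let $\kappa\geq0$ be its mean under the invariant law. Theorem~\ref{thm2}(1) and Lemma~\ref{lemwald} show that for almost every $\omega$,
\[
\frac{\E_\omega[|Z_\tau|^2]}{\E_\omega[\tau]}\to\kappa\qquad\text{as }\E_\omega[\tau]\to\infty,
\]
uniformly over stopping times with finite mean. In particular, $n^{-1}\E_\omega[|Z_n|^2]$ converges in almost every environment, with no moment condition beyond the first.

\section{Proofs}\label{secproofs}

\subsection{Proof of Theorem~\ref{thm1}}\label{secproof1}

We may assume that $\pi(h)=0$. For $u\in L^2(\pi)$, set
\[
\D(u)=\E_\pi\bigl[(u(X_1)-u(X_0))^2\bigr]=2\langle u,(I-P)u\rangle.
\]
By (\ref{sig}), $\sqrt{\vv}$ is a norm on $\mathcal H=\{f\in L^2_0(\pi):\vv(f)<\infty\}$. It dominates $\|\cdot\|$, and
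\begin{equation}\label{vD}
\vv((I-P)u)=\D(u)\leq4\|u\|^2.
\end{equation}
The spectral projection of $f\in\mathcal H$ on $[-1,1-\eta]$ belongs to $(I-P)L^2(\pi)$, and it converges to $f$ in $\mathcal H$ as $\eta\downarrow0$. Together with (\ref{vD}), this shows that
\begin{equation}\label{dense}
\{(I-P)u:\ u\text{ simple}\}\quad\text{is dense in }\mathcal H.
\end{equation}
The main task is to control the increments of a simple function $u$ in terms of $\D(u)$ alone. This is done in Lemmas~\ref{lemkey} and~\ref{lemclock}. The theorem is then deduced in Sections~\ref{secmax} and~\ref{secexp}.

\subsubsection{Increments between stopping times}

In the next lemma, $C_k$ should be thought of as the value of $u$ at the most recent of a sequence of stopping times. The sum in (\ref{key}) then telescopes to the sum of the squared positive parts of the increments of $u$ between these times, the last increment being taken up to time $n$.

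\begin{lemma}\label{lemkey}
Let $u$ be simple and let $X_0\sim\pi$. Let $\{C_k,k\geq0\}$ be an adapted process such that $C_0=u(X_0)$ and $C_{k+1}\in\{C_k,u(X_{k+1})\}$ for all $k$. Then for $n\geq1$,
\begin{equation}\label{key}
\sum_{k=0}^{n-1}\E_\pi\bigl[(u(X_{k+1})-C_k)_+^2-(u(X_k)-C_k)_+^2\bigr]\leq2n\D(u).
\end{equation}
\end{lemma}

\begin{proof}
The variable $C_k$ takes values in the finite set $u(\X)$. Let $p_k(x,\cdot)$ be its conditional law given $X_k=x$, and define
\[
F_k(x,s)=\sum_{c\in u(\X)}p_k(x,c)(s-c)_+,\qquad F(x,s)=\frac1n\sum_{k=0}^{n-1}F_k(x,s).
\]
The function $s\mapsto F(x,s)$ is continuous and piecewise linear. It vanishes for $s\leq\min u$, and its slope $F'(x,s)$ lies in $[0,1]$. By the Markov property, $C_k$ and $X_{k+1}$ are conditionally independent given $X_k$. The left side of (\ref{key}) is therefore equal to $2n\E_\pi[I(X_0,X_1)]$, where
\[
I(x,y)=\int_{u(x)}^{u(y)}F(x,s)\,\dd s
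\]
is an oriented integral.

If $s\leq u(X_{k+1})$, then $(s-C_{k+1})_+\leq(s-C_k)_+$, because either $C_{k+1}=C_k$ or the left side is zero. By conditional independence and then reversibility,
\[
\E_\pi[(s-C_k)_+\mid X_{k+1}]=\E_\pi[F_k(X_k,s)\mid X_{k+1}]=\int P(X_{k+1},\dd y)F_k(y,s).
\]
Applying this to rational $s$ and using continuity, we find that for $\pi$-almost every $x$ and all $s\leq u(x)$,
\[
F_0(x,s)=0\qquad\text{and}\qquad F_{k+1}(x,s)\leq\int P(x,\dd y)F_k(y,s).
\]
Since $F_{n-1}\geq0$, summing over $k\leq n-2$ gives $F(x,s)\leq\int P(x,\dd y)F(y,s)$ for the same $x$ and $s$. We multiply by $F'(x,s)\geq0$ and integrate over $s\leq u(x)$ and $x\sim\pi$. This gives $\E_\pi[K(X_0,X_1)]\geq0$, where
\[
K(x,y)=\int_{-\infty}^{u(x)}\bigl(F(y,s)-F(x,s)\bigr)F'(x,s)\,\dd s.
\]
As $(X_0,X_1)$ is exchangeable, it is now enough to prove that for all $x,y$,
\begin{equation}\label{pointwise}
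I(x,y)+I(y,x)+K(x,y)+K(y,x)\leq2(u(y)-u(x))^2.
\end{equation}

By symmetry, suppose that $a=u(x)\leq b=u(y)$. Set $\Delta(s)=F(x,s)-F(y,s)$, let $m$ be a point where $\Delta$ attains its maximum over $[a,b]$, and put $\delta=\Delta(m)_+$. Then
\[
I(x,y)+I(y,x)=\int_a^b\Delta(s)\,\dd s\leq\delta(b-a).
\]
Since $\int_{-\infty}^m\Delta(s)\Delta'(s)\,\dd s=\Delta(m)^2/2$ and the slopes of $F$ lie in $[0,1]$,
\begin{align*}
K(x,y)+K(y,x)&=-\int_{-\infty}^a\Delta(s)F'(x,s)\,\dd s+\int_{-\infty}^b\Delta(s)F'(y,s)\,\dd s\\
&=-\frac{\Delta(m)^2}{2}+\int_a^m\Delta(s)F'(x,s)\,\dd s+\int_m^b\Delta(s)F'(y,s)\,\dd s\\
&\leq-\frac{\delta^2}{2}+\delta(b-a).
\end{align*}
The left side of (\ref{pointwise}) is thus at most $2\delta(b-a)-\delta^2/2\leq2(b-a)^2$.
\end{proof}

We now convert this stationary inequality into one that holds from every state.

\begin{lemma}\label{lemclock}
Let $u$ be simple. There is a bounded measurable function $q_u\geq0$ with $\pi(q_u)\leq2\D(u)$ such that, for every chain and all bounded stopping times $\rho\leq\tau$,
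\begin{equation}\label{onesided}
\E\bigl[(u(X_\tau)-u(X_\rho))_+^2\bigr]\leq\E\Bigl[\sum_{\rho\leq k<\tau}q_u(X_k)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Write $q=q_u$ and $L=(\max u-\min u)^2$. We go through the values $c$ of $u$ in decreasing order, and define at each stage a function $W_c:\X\to[0,L]$ and the restriction of $q$ to $\{u=c\}$. At stage $c$, the function $q$ is already defined on $\{u>c\}$, with values in $[0,L]$. For measurable $W:\X\to[0,L]$, set
\[
T_cW=\max\{(u-c)^2,\ PW-q\}\quad\text{on }\{u>c\},\qquad T_cW=0\quad\text{on }\{u\leq c\}.
\]
The map $T_c$ is monotone, and $T_cW$ again takes values in $[0,L]$. The iterates $T_c^j0$ therefore increase to a limit $W_c$, and $T_cW_c=W_c$ by monotone convergence. We define
\[
q=PW_c\qquad\text{on }\{u=c\}.
\]
In words, $W_c$ is the value of a stopping problem with reward $(u-c)_+^2$ and running cost $q$, and $q(x)$ is the cost that makes a first step from $x$ fair when $c=u(x)$.

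If $c'<c$ are two values of $u$, then $T_cW_{c'}\leq T_{c'}W_{c'}=W_{c'}$. By induction, $T_c^j0\leq W_{c'}$ for all $j$, and hence $W_c\leq W_{c'}$. It follows that, everywhere on $\X$,
\begin{equation}\label{super}
W_c\geq(u-c)_+^2\qquad\text{and}\qquad PW_c\leq W_c+q.
\end{equation}
Indeed, on $\{u>c\}$ both inequalities follow from $T_cW_c=W_c$. If $u(x)\leq c$, the first is trivial, and $PW_c(x)\leq PW_{u(x)}(x)=q(x)$.

By (\ref{super}), $W_c(X_n)-\sum_{k<n}q(X_k)$ is a supermartingale for every chain. On the event $\{u(X_\rho)=c\}\in\F_\rho$ we have $W_c(X_\rho)=0$ and $W_c(X_\tau)\geq(u(X_\tau)-u(X_\rho))_+^2$. Optional stopping on this event, followed by a sum over $c$, gives (\ref{onesided}).

It remains to bound $\pi(q)$. Let $R_c=W_c-(u-c)_+^2$, which takes values in $[0,L]$ and vanishes on $\{u\leq c\}$. For a stationary chain, define $C_0=u(X_0)$ and
\[
C_{k+1}=\begin{cases}C_k,&\text{if }R_{C_k}(X_{k+1})>0,\\ u(X_{k+1}),&\text{if }R_{C_k}(X_{k+1})=0.\end{cases}
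\]
In both cases,
\begin{equation}\label{tele}
R_{C_{k+1}}(X_{k+1})=R_{C_k}(X_{k+1}).
\end{equation}
Furthermore, for every $k$,
\begin{equation}\label{equal}
q(X_k)=PW_{C_k}(X_k)-W_{C_k}(X_k).
\end{equation}
If $C_k=u(X_k)$, this is the definition of $q$. Otherwise $R_{C_k}(X_k)>0$. Then $u(X_k)>C_k$, and the maximum in $T_{C_k}W_{C_k}(X_k)$ is attained by its second term, which is (\ref{equal}).

Take expectations in (\ref{equal}) and sum over $k<n$. By (\ref{tele}) the terms in $R$ telescope, and Lemma~\ref{lemkey} gives
\begin{align*}
n\pi(q)&=\sum_{k=0}^{n-1}\E_\pi\bigl[W_{C_k}(X_{k+1})-W_{C_k}(X_k)\bigr]\\
&=\sum_{k=0}^{n-1}\E_\pi\bigl[(u(X_{k+1})-C_k)_+^2-(u(X_k)-C_k)_+^2\bigr]+\E_\pi[R_{C_n}(X_n)]\leq2n\D(u)+L.
\end{align*}
Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsubsection{The maximal inequality}\label{secmax}

Call a measurable function $q:\X\to[0,\infty]$ a \emph{clock} for $f:\X\to\mathbb R$ if, for every chain and all bounded stopping times $\rho\leq\tau$,
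\begin{equation}\label{clock}
\E\Bigl[\Bigl(\sum_{\rho\leq k<\tau}f(X_k)\Bigr)^2\Bigr]\leq\E\Bigl[\sum_{\rho\leq k<\tau}q(X_k)\Bigr].
\end{equation}
First let $f=(I-P)u$ with $u$ simple. Then
\[
\sum_{\rho\leq k<\tau}f(X_k)=\sum_{\rho\leq k<\tau}\bigl(u(X_{k+1})-Pu(X_k)\bigr)-\bigl(u(X_\tau)-u(X_\rho)\bigr).
\]
The summands on the right are martingale differences with conditional variance $\gamma_u(X_k)$, where $\gamma_u=Pu^2-(Pu)^2$ has mean at most $\D(u)$. We use $(a-b)^2\leq3a^2+\frac32b^2$, and apply Lemma~\ref{lemclock} to $u$ and $-u$. This shows that $3\gamma_u+\frac32(q_u+q_{-u})$ is a clock for $f$. Its mean is at most $9\D(u)=9\vv(f)$.

Now consider $h\in\mathcal H$, and suppose that $\vv(h)>0$. Let $\eta>0$. By (\ref{dense}), there are functions $f_j=(I-P)u_j$, with $u_j$ simple, such that $\vv(h-f_1-\cdots-f_j)^{1/2}\leq\eta2^{-j}$ for all $j\geq1$. Then $\sum_j\vv(f_j)^{1/2}\leq\vv(h)^{1/2}+2\eta$. Since the errors are summable in $L^2(\pi)$, we also have $h=\sum_jf_j$ pointwise outside a $\pi$-null set $\mathcal N$. Let $q_j$ be the clock just constructed for $f_j$. If $\eta$ is small enough, we can choose numbers $a_j>0$ such that $\pi(q_j)\leq a_j^2$ and such that $a=\sum_ja_j$ satisfies $a^2\leq\frac{145}{16}\vv(h)$. Define
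\[
q=a\sum_j\frac{q_j}{a_j}\quad\text{outside }\mathcal N,\qquad q=\infty\quad\text{on }\mathcal N.
\]
Then $\pi(q)\leq a^2$, and $q$ is a clock for $h$. Indeed, if the chain visits $\mathcal N$ during $[\rho,\tau)$ with positive probability, the right side of (\ref{clock}) is infinite. If it does not, (\ref{clock}) follows from $(\sum_jy_j)^2\leq a\sum_jy_j^2/a_j$, with $y_j=\sum_{\rho\leq k<\tau}f_j(X_k)$. In the remaining case $\vv(h)=0$, we take $q=\infty$ on the null set $\{h\neq0\}$ and $q=0$ elsewhere.

We set $g=16q$, so that $\pi(g)\leq145\vv(h)$. Let $\rho\leq\tau$ be bounded stopping times, and write $Y_n=\sum_{\rho\leq k<n}h(X_k)$. Define $\rho_0=\rho$ and
\[
\rho_{j+1}=\tau\wedge\inf\{n>\rho_j:|Y_n|>2|Y_{\rho_j}|\}.
\]
Unless $Y$ vanishes on $[\rho,\tau]$, there is a last index $j\geq1$ with $|Y_{\rho_j}|>2|Y_{\rho_{j-1}}|$. For this index,
\[
\max_{\rho\leq n\leq\tau}|Y_n|\leq2|Y_{\rho_j}|\leq4|Y_{\rho_j}-Y_{\rho_{j-1}}|.
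\]
Hence $\max_{\rho\leq n\leq\tau}Y_n^2\leq16\sum_{j\geq1}(Y_{\rho_j}-Y_{\rho_{j-1}})^2$. Applying (\ref{clock}) to each term, we get
\begin{equation}\label{pred}
\E\Bigl[\sup_{\rho\leq n\leq\tau}\Bigl(\sum_{\rho\leq k<n}h(X_k)\Bigr)^2\Bigr]\leq\E\Bigl[\sum_{\rho\leq k<\tau}g(X_k)\Bigr].
\end{equation}
Monotone convergence extends (\ref{pred}) to all stopping times $\rho\leq\tau$ with $\rho$ finite. Inequality (\ref{maxineq}) is (\ref{pred}) for the chain $\{X_{n+1}\}$ with filtration $\{\F_{n+1}\}$.

\subsubsection{The exponential inequality}\label{secexp}

We deduce (\ref{expineq}) from (\ref{pred}) by a John--Nirenberg argument on blocks; compare L\^e \cite{le22}. Set $Y_n=\sum_{k<n}h(X_k)$ and $\Lambda_n=\sum_{k<n}g(X_k)$. Taking $X_0=x$, $\rho=0$ and $\tau=1$ in (\ref{pred}) shows that $h^2\leq g$ everywhere. Fix $\theta>0$, and define
\[
a=\Bigl(\frac{\log2}{3\theta}\Bigr)^2,\qquad\tau=\inf\{n\geq0:\Lambda_{n+1}>a\},\qquad Z=\sup_{n\leq\tau}|Y_n|.
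\]
Since $\Lambda_{n+1}$ is $\F_n$-measurable, $\tau$ is a stopping time, and $\Lambda_\tau\leq a$. By (\ref{pred}), $\PP_x(Z>2\sqrt a)\leq1/4$ for every $x$.

Up to time $\tau$, the steps of $Y$ have size at most $\sqrt a$. At the first time $n\leq\tau$ with $|Y_n|>2\sqrt a$, we therefore have $|Y_n|\leq3\sqrt a$. If the chain is restarted at that time, its own value of $\tau$ is at least $\tau-n$. The strong Markov property and induction now give $\PP_x(Z>3j\sqrt a)\leq4^{-j}$ for all $x$ and all integers $j\geq0$. Consequently,
\begin{equation}\label{block}
\E_x[e^{\theta Z}]=\E_x\bigl[2^{Z/(3\sqrt a)}\bigr]\leq1+\sum_{j\geq0}(2^{j+1}-2^j)4^{-j}=3.
\end{equation}

Let $U_n=\exp(\theta|Y_n|-40\theta^2\Lambda_n)$. On $\{\tau<\infty\}$ we have $\Lambda_{\tau+1}>a$ and $\Lambda_{\tau+1}\geq h(X_\tau)^2$. Thus
\[
\log U_{\tau+1}\leq\theta Z+\theta|h(X_\tau)|-\theta^2h(X_\tau)^2-39\theta^2a
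\leq\theta Z+\frac14-\frac{39(\log2)^2}{9}\leq\theta Z-\log6.
\]
By (\ref{block}), $\E_x[U_{\tau+1}\one_{\{\tau<\infty\}}]\leq1/2$ for every $x$.

Define $T_0=0$ and $T_{j+1}=T_j+\tau^{(j)}+1$, where $\tau^{(j)}$ and $Z^{(j)}$ are the variables $\tau$ and $Z$ of the chain restarted at $T_j$. By the triangle inequality, $U_{n+l}$ is at most $U_n$ times the value of $U_l$ for the chain restarted at $n$. Hence $\E_x[U_{T_j}\one_{\{T_j<\infty\}}]\leq2^{-j}$, and $U_n\leq U_{T_j}e^{\theta Z^{(j)}}$ for $T_j\leq n<T_{j+1}$. Using (\ref{block}) once more,
\[
\E_x\Bigl[\sup_nU_n\Bigr]\leq\sum_{j\geq0}3\cdot2^{-j}=6\qquad\text{for every }x.
\]
Applied to the chain $\{X_{n+1}\}$, conditionally on $X_1$, this is (\ref{expineq}).\qed

\subsection{Proof of Theorem~\ref{thm2}}\label{secproof2}

Assume again that $\pi(h)=0$. We first recall the martingale of \cite{kv86}. For $f=(I-P)u$, the function $G_f(x,y)=u(y)-Pu(x)$ satisfies
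\[
\E_\pi[G_f(X_0,X_1)^2]=\|u\|^2-\|Pu\|^2=\sigma_P^2(f)\leq\vv(f).
\]
By (\ref{dense}), the linear map $f\mapsto G_f$ extends continuously to $\mathcal H$, and $\E_\pi[G_f(X_0,X_1)^2]=\sigma_P^2(f)$ for all $f\in\mathcal H$. We let $G=G_h$ and $\gamma(x)=\int P(x,\dd y)G(x,y)^2$. After replacing $G(x,\cdot)$ by zero for $x$ in a null set, we have $\gamma(x)<\infty$ and $\int P(x,\dd y)G(x,y)=0$ for every $x$.

Let $\tau$, $\{\tau_j\}$ and $J$ be as in part (3). For a process $Y$, define
\[
Q(Y)=\E_x\Bigl[\sum_{j\geq1}(Y_{\tau_j}-Y_{\tau_{j-1}})^2\Bigr],\qquad
Q^*(Y)=\E_x\Bigl[\sum_{j\geq1}\max_{\tau_{j-1}\leq n\leq\tau_j}(Y_n-Y_{\tau_{j-1}})^2\Bigr].
\]
Below, $\eta$ ranges over the positive rationals, so that only countably many null sets are discarded. The constants $c_1,c_2$ depend on $P,h,x$ and $\eta$, but not on the stopping times.

By Lemma~\ref{lemwald}, for almost every $x$, $\E_x[\sum_{k<\tau}\gamma(X_k)]$ is finite whenever $\E_x[\tau]$ is. The stopped process $M_{n\wedge\tau}$ is then a martingale bounded in $L^2(\PP_x)$. So $\E_x[M_\tau]=0$ and $Q(M)=\E_x[\sum_{k<\tau}\gamma(X_k)]$. The same lemma gives
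\begin{equation}\label{QM}
\bigl|Q(M)-\sigma_P^2(h)\E_x[\tau]\bigr|\leq\eta\E_x[\tau]+c_1.
\end{equation}

Next, choose a simple function $u$ such that $h'=h-(I-P)u$ satisfies $\vv(h')\leq\eta$. Set $G'(x,y)=G(x,y)-u(y)+Pu(x)$, which is a version of $G_{h'}$. Let $S'$, $M'$ and $\gamma'$ be the corresponding sum, martingale and conditional variance, and let $g'$ be given by Theorem~\ref{thm1} for $h'$. Then $\pi(\gamma')\leq\eta$, $\pi(g')\leq145\eta$, and
\[
S_n-M_n=S'_n-M'_n+Pu(X_0)-Pu(X_n).
\]
On each batch we apply (\ref{maxineq}) to $S'$ and Doob's inequality to $M'$. Since $\E_x[\sum_{i=1}^\tau g'(X_i)]=\E_x[\sum_{k<\tau}Pg'(X_k)]$, we obtain
\[
Q^*(S-M)\leq\E_x\Bigl[\sum_{k<\tau}(3Pg'+12\gamma')(X_k)\Bigr]+12(\max|u|)^2\,\E_x[J].
\]
The function $3Pg'+12\gamma'$ has mean at most $447\eta$. By Lemma~\ref{lemwald}, for almost every $x$,
\begin{equation}\label{QR}
Q^*(S-M)\leq448\eta\,\E_x[\tau]+c_2(1+\E_x[J]).
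\end{equation}
With a single batch, (\ref{QR}) and $\E_x[M_\tau]=0$ give part (1).

Finally, $Q$ is a nonnegative quadratic form and $Q\leq Q^*$, so that
\[
|Q(S)-Q(M)|\leq\eta^{1/2}Q(M)+(1+\eta^{-1/2})\,Q^*(S-M).
\]
Insert (\ref{QM}) and (\ref{QR}). The total coefficient of $\E_x[\tau]$ in the resulting bound on $|Q(S)-\sigma_P^2(h)\E_x[\tau]|$ tends to zero with $\eta$. This proves part (3), and part (2) is the case of a single batch.\qed

\subsection{Proof of Theorem~\ref{thm3}}\label{secproof3}

Let $g$ be as in Theorem~\ref{thm1}, and set $b=\pi(g)+1$. Fix $x$ for which Corollary~\ref{corfclt} holds and $A_n/n\to\pi(g)$ $\PP_x$-almost surely. By Birkhoff's theorem, this is the case for almost every $x$. Write $\xi_{m,n}=|S_n|/\sqrt{n\log(en/m)}$.

Fix an integer $\ell\geq1$. Corollary~\ref{corfclt}, applied along the run lengths $2^\ell m$, and formula (\ref{bartlett}) give
\begin{equation}\label{joint}
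\Bigl(\sigma_m^2,\ \max_{m\leq n\leq2^\ell m}\xi_{m,n}\Bigr)\wto
\Bigl(2\sigma_P^2(h)\int_0^1(B(s)-sB(1))^2\,\dd s,\ \sigma_P(h)\sup_{1\leq t\leq2^\ell}\frac{|B(t)|}{\sqrt{t\log(et)}}\Bigr).
\end{equation}
Here we use the extended continuous mapping theorem: the Riemann sum and the maximum over the grid converge to the integral and the supremum along any uniformly convergent sequence of continuous paths.

It remains to control the larger values of $n$. Let $\eta>0$, and suppose that $A_n\leq bn$ for all $n\geq m$, an event whose probability tends to one. If $\xi_{m,n}>\eta$ for some $n\in[2^jm,2^{j+1}m]$, then $S_n^2\geq\eta^22^jm(1+j\log2)$ and $A_n\leq2^{j+1}bm$. Inequality (\ref{tail}) therefore yields
\[
\limsup_{m\to\infty}\PP_x\Bigl(\sup_{n\geq2^\ell m}\xi_{m,n}>\eta\Bigr)\leq6\sum_{j\geq\ell}\exp\Bigl(-\frac{\eta^2(1+j\log2)}{320b}\Bigr),
\]
and the right side tends to zero as $\ell\to\infty$. The Brownian supremum in (\ref{joint}) increases to the supremum over $t\geq1$, which is finite. Hence (\ref{joint}) also holds with $\ell=\infty$. The first coordinate of the limit is almost surely positive, and the theorem follows on taking the ratio.\qed

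\appendix
\setcounter{section}{1}
\setcounter{theo}{0}
\section*{Appendix: Additive functionals at stopping times}

The following lemma does not use reversibility. It comes from the filling scheme of ergodic theory (see Neveu \cite{neveu79}), and we include the short argument.

\begin{lemma}\label{lemwald}
Assume \textup{A1}, and let $f:\X\to[0,\infty]$ be measurable with $\pi(f)<\infty$. For $\pi$-almost every $x$ and every $\varepsilon>0$, there is a finite constant $c$ such that for all stopping times $\tau$ with $\E_x[\tau]<\infty$,
\[
\Bigl|\E_x\Bigl[\sum_{k<\tau}f(X_k)\Bigr]-\pi(f)\E_x[\tau]\Bigr|\leq\varepsilon\E_x[\tau]+c.
\]
\end{lemma}

\begin{proof}
Let $\varphi:\X\to(-\infty,\infty]$ be integrable and bounded below, with $\pi(\varphi)<0$. Define $V_0=0$ and $V_{n+1}=(\varphi+PV_n)_+$. These functions are integrable, and they increase to a limit $V\geq0$ that satisfies $V\geq\varphi+PV$. In particular, $P(x,\{V<\infty\})=1$ whenever $V(x)<\infty$. By the invariance of $\pi$ and A1, $\pi(V<\infty)$ is $0$ or $1$. On the other hand,
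\[
\pi\bigl(\max(\varphi,-PV_n)\bigr)=\pi(V_{n+1}-PV_n)=\pi(V_{n+1})-\pi(V_n)\geq0.
\]
If $V$ were infinite almost everywhere, the left side would converge to $\pi(\varphi)<0$. So $V$ is finite almost everywhere. When $V(x)<\infty$, the process $V(X_n)+\sum_{k<n}\varphi(X_k)$ is a supermartingale under $\PP_x$. Therefore $\E_x[\sum_{k<\tau}\varphi(X_k)]\leq V(x)$ for every bounded stopping time $\tau$.

For rational $\varepsilon>0$, apply this to $\varphi=f-\pi(f)-\varepsilon$ and to $\varphi=\pi(f)-\varepsilon-f\wedge b$, where $b$ is large enough that $\pi(f\wedge b)>\pi(f)-\varepsilon$. This proves the lemma for bounded $\tau$. The general case follows by monotone convergence along $\tau\wedge n$.
\end{proof}

\end{document}
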